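# Sharp ℓ∞ Guarantees For Robust Feature Selection in Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $k$-sparse generalized linear model (GLM) with $p$ sub-Gaussian features of unknown, well-conditioned covariance. An adversary inspects $n$ samples and replaces an $\varepsilon$ fraction of them, in both features and labels. We give a polynomial-time estimator whose $\ell_\infty$ error is of order

$$
\Big(\varepsilon+\sqrt{\tfrac{\log p}{n}}\Big)\Big(1+k\sqrt{\tfrac{\log p}{n}}\Big).
$$

For $n\ge k^2\log p$, this is the minimax rate $\varepsilon+\sqrt{\log p/n}$, and it gives exact support recovery at the optimal signal strength. The previous bound for logistic regression, due to Maurya, Barik and Honorio, does not tend to zero. Our guarantee also covers sample sizes below $k^2$. For logistic regression, we prove that three of its four terms are necessary for every estimator, and we match the fourth by a lower bound for low-degree polynomial tests. The estimator recovers each coefficient from the difference between the optimal values of two tilted optimization problems.

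## 1 INTRODUCTION

Sparse GLMs relate binary, count or continuous labels to a few features out of many. Identifying those features requires an accurate estimate of every coefficient, so the natural loss is the $\ell_\infty$ norm.

Maurya et al. [2026] study this problem when an adaptive adversary corrupts features and labels. Write $\alpha=\sqrt{\log p/n}$. For linear regression, their main theorem states an error of $O(\alpha+\varepsilon\log(1/\varepsilon))$, and they ask whether efficient estimators can avoid the logarithm. For logit models, their bound has a further term of order at least $\sqrt{\log(1/\varepsilon)}$. We make three contributions.

1. **Robustness (Optimal Error Rate):** We obtain error $O(\varepsilon+\alpha)$ in polynomial time for logistic, probit, Poisson and other GLMs once $n\ge k^2\log p$. This removes both the non-vanishing term and the logarithm.
2. **Subquadratic Sample Sizes:** The general bound $O((\varepsilon+\alpha)(1+k\alpha))$ is informative as soon as $n\gtrsim(k+\varepsilon^2k^2)\log p$.
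3. **Lower Bounds:** For logistic regression, the terms $\varepsilon$, $\alpha$ and $k\alpha^2$ are unavoidable. The remaining term $\varepsilon k\alpha$ is matched by a low-degree lower bound.

**Challenges:** With unknown covariance, covariance filtering controls the $\ell_2$ error only to order $\sqrt\varepsilon$. Classical debiasing has a remainder quadratic in this error, but it uses a correction direction that is independent of the noise. An adaptive adversary can encode the noise in the corrupted features, and sample splitting does not prevent this. In addition, GLM noise is asymmetric and depends on the parameter.

**Our Algorithmic Contribution:** We minimize a bounded loss twice, with opposite linear tilts on coordinate $j$, and subtract the two optimal values. Corruption moves each value by only $O(\varepsilon)$. A randomized residual makes the GLM noise exactly symmetric, so the unknown parts of the two values cancel.

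### 1.1 RELATED WORKS

**Robust sparse regression:** Gao [2020] attains error $O(\varepsilon)$ with a depth estimator that is not known to be efficiently computable. Efficient methods with nearly linear dependence on $\varepsilon$ are known for isotropic designs [Balakrishnan et al., 2017, Liu et al., 2020]. Sasai and Fujisawa [2022] and Liu and Novikov [2024] treat unknown covariance. Our first filter and pilot estimator follow these two works, which build on Balakrishnan et al. [2017] and Pensia et al. [2025]. Awasthi et al. [2022], Adil et al. [2026] and Das et al. [2026] study dense models under Euclidean or prediction loss.

**Debiasing:** The quadratic remainder of a one-step correction underlies Zhang and Zhang [2014] and Javanmard and Montanari [2014]. Deng et al. [2025] debias by numerically differentiating a profile objective, which is the closest precedent we know for our use of optimal values. These works assume clean data. Our residual is related to the randomized quantile residuals of Dunn and Smyth [1996] and the reductions between models of Lou et al. [2024].

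**Lower bounds:** Our $k\alpha^2$ bound adapts Cai and Guo [2017]; see Cai et al. [2023] for binary labels. Hiding a sparse direction by cancelling its first moment comes from Diakonikolas et al. [2017] and Brennan and Bresler [2020].

Table 1: Polynomial-time guarantees with unknown covariance and corrupted features and labels.

| Paper | Model | Samples | Error |
|---|---|---|---|
| Liu and Novikov [2024] | linear | $k^2\log p/\varepsilon$ | $\ell_2$: $\sqrt\varepsilon$ |
| Liu and Novikov [2024] | linear | $k^4\log p/\varepsilon^3$ | $\ell_2$: $\varepsilon^{3/4}$ |
| Maurya et al. [2026] | linear | $\frac{k^2\log p}{\varepsilon^2\log^2(1/\varepsilon)}$ | $\ell_\infty$: $\alpha+\varepsilon\log\frac1\varepsilon$ |
| Maurya et al. [2026] | logit, sub-Gaussian outliers | same | $\ell_\infty$: $\alpha+\varepsilon\log\frac1\varepsilon+\sqrt{\log\frac1\varepsilon}$ |
| **Ours** | GLM, linear | $k^2\log p$ | $\ell_\infty$: $\varepsilon+\alpha$ |
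| **Ours** | GLM, linear | $(k+\varepsilon^2k^2)\log p$ | $\ell_\infty$: $(\varepsilon+\alpha)(1+k\alpha)$ |

#### 1.1.1 Comparison of our results with Maurya et al. [2026]

**Assumptions:** We allow arbitrary outliers. We need neither mutual incoherence nor a bound on the row sums of an inverse Hessian. We do need a lower eigenvalue bound on the whole covariance, whereas they need one only on the support, so the design assumptions are not nested.

For logistic regression, our bound on $\|w^\star\|_2$ follows from their lower bound $C_{\min}$ on the Fisher information. Indeed, the logistic function satisfies $\theta^2\mu'(\theta)\le1$, which gives $\|w^\star\|_2^2\le1/C_{\min}$.

**Guarantees:** Their sample size implies $k\alpha=O(1)$, so our error is $O(\varepsilon+\alpha)$ throughout their regime. Our estimator is different from their trimmed likelihood, and our proofs do not use their results.

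**Notation:** The vector $\mathbf 1_j$ is the $j$th basis vector, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Coordinatewise soft thresholding at level $a$ is $\operatorname{soft}(\cdot,a)$. We take $p\ge2$ and $1\le k\le p$, and set

$$
\eta=\varepsilon(1+k\alpha)+k\alpha^2,\qquad R=\eta+\alpha=(\varepsilon+\alpha)(1+k\alpha).
$$

## 2 DATA GENERATION PROCESS

The clean samples $(x_i,y_i)$ are i.i.d., with $\|x^\top v\|_{\psi_2}\le K\|v\|_2$ for all $v$. The matrix $\Sigma=\mathbb Exx^\top$ is unknown. The parameter $w^\star$ has at most $k$ nonzero entries.

**Definition 2.1 (Generalized Linear Model).** The label lies in $[0,1]$, $\mathbb E[y\mid x]=\mu(x^\top w^\star)$, and $\|w^\star\|_2\le B$. The known function $\mu:\mathbb R\to[0,1]$ is $C^3$, with $\mu'>0$.

This includes logistic, probit and rescaled binomial regression. It also covers every nondegenerate canonical exponential family with natural parameter space $\mathbb R$, such as Poisson regression. To see this, replace $y$ by a nonconstant indicator $\mathbb 1\{y>y_0\}$. Its mean is smooth in $\theta$, with derivative $\operatorname{Cov}_\theta(y,\mathbb 1\{y>y_0\})>0$.

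**Definition 2.2 (Linear Model).** Here $\mathbb Ex=0$ and $y=x^\top w^\star+e$, where $e$ is independent of $x$ and $\mathbb E|e|\le\sigma$. The norm of $w^\star$ is unrestricted.

For this model, we first take differences of disjoint pairs of samples and divide the labels by $\sigma$. This changes $n,\varepsilon,K$ by constant factors. We may therefore assume that $e$ is symmetric and $\mathbb E|e|\le2$.

**Adaptive/Strong Contamination Model:** We observe $(\tilde x_i,\tilde y_i)$, which equals $(x_i,y_i)$ for all but at most $\varepsilon n$ indices. In the GLM, we clip observed labels to $[0,1]$.

**Problem of Interest:** Given $k,\varepsilon,K$ and either $(\mu,B)$ or $\sigma$, estimate $w^\star$ in $\ell_\infty$ and recover its support.

## 3 OUR FILTERING STEPS

Let

$$
\mathcal Q=\Big\{q\in[0,1]^n:\sum_i(1-q_i)\le\varepsilon n\Big\},\qquad 
\tilde\Sigma(q)=\frac1n\sum_iq_i\tilde x_i\tilde x_i^\top .
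$$

We use two semidefinite programs.

1. The **global filter** finds $q^0\in\mathcal Q$ and a symmetric matrix $E$ with $\tilde\Sigma(q^0)\preceq C_0I+E$ and $\|E\|_{\max}\le C_0\alpha$.
2. For $T\subseteq[p]$, the **local filter** finds $q^T\in\mathcal Q$ minimizing the spectral norm of $\tilde\Sigma(q)_{TT}$.

The global filter controls $k$-sparse directions. Our tilted problems have much less sparse solutions. We use the global filter to locate their relevant coordinates and the local filter to estimate gradients there.

## 4 OUR PROPOSED ALGORITHM

The constants $C_0,C_2,M,b,\gamma,A,\eta_0$ are fixed in the supplementary material. In the GLM, we output zero if $\eta>\eta_0$.

### 4.1 THE PILOT ESTIMATOR

In the GLM, let $\psi(y,\theta)=\mu(\theta)-y$. In the linear model, let $\psi(y,\theta)$ be $\theta-y$ clipped to $[-b-1,b+1]$. Minimize the convex function

$$
\frac1n\sum_iq_i^0\int_0^{\tilde x_i^\top w}\psi(\tilde y_i,\theta)\,d\theta+2C_2\sqrt{\eta/k}\,\|w\|_1. \tag{1}
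$$

The pilot $\hat w$ retains the $k$ entries of a minimizer that are largest in magnitude.

### 4.2 OUR SYMMETRIZED BOUNDED LOSS

In the linear model, set $W\equiv1$ and $r_i(\theta)=y_i-\theta$.

In the GLM, let $W:\mathbb R\to[0,1]$ be smooth, equal to one on $[-M,M]$, and zero outside $[-M-1,M+1]$. Choose $\kappa>0$ and a compactly supported $C^2$ function $\chi:\mathbb R\to[0,\frac12]$ such that $\chi=\kappa/\mu'$ on $[-M-1,M+1]$.

Let $F$ be the logistic distribution function and $f=F(1-F)$ its density. For $|\beta|\le\frac12$, the function $F-\beta f$ is also a distribution function. Denote its $V$-quantile by $Q(\beta,V)$. Draw independent uniform variables $V_i\in(0,1)$ and set

$$
r_i(\theta)=\kappa^{-1}Q\big(\chi(\theta)(y_i-\mu(\theta)),V_i\big).
$$

Let $\rho$ be the even function with $\rho(0)=0$ and $\rho'(z)=\min\{z,(4b-z)_+\}$ for $z\ge0$. Thus $0\le\rho\le4b^2$, and $\rho'$ is $1$-Lipschitz and equals the identity on $[-2b,2b]$. In both models, define

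$$
\ell_i(z,\theta)=W(\theta)\rho(r_i(\theta)-z),\qquad h_i(z,\theta)=W(\theta)\rho'(r_i(\theta)-z).
$$

We write $\tilde\ell_i,\tilde h_i$ when $\tilde y_i$ replaces $y_i$.

### 4.3 OUR TILTED-VALUE ESTIMATOR

**Algorithm 1.** Set $\lambda=A\sqrt{\eta/k}$. For each $j\in[p]$ and $t\in\{\pm\frac1{32}\}$, start from $u=0$ and repeat these steps $\lceil C\log n\rceil$ times.

1. Put $a_i=\tilde h_i(\tilde x_i^\top u,\tilde x_i^\top\hat w)$ and $g^0=-\frac1n\sum_iq_i^0a_i\tilde x_i$.
2. Put $T=\operatorname{supp}(u)\cup\{j\}\cup\{l:|g_l^0|>\lambda/2\}$.
3. Put $g_T=-\frac1n\sum_iq_i^Ta_i\tilde x_{i,T}$ and $g_{T^c}=0$.
4. Update $u\leftarrow\operatorname{soft}(u-\gamma(g-t\mathbf 1_j),\gamma\lambda)$.

At the last iterate $\hat u$, record

$$
\hat G_{j,t}=\frac1n\sum_i\tilde\ell_i(\tilde x_i^\top\hat u,\tilde x_i^\top\hat w)-t\hat u_j+\lambda\|\hat u\|_1.
$$

Output the vector with coordinates

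$$
\tilde w_j=\hat w_j-16\big(\hat G_{j,1/32}-\hat G_{j,-1/32}\big).
$$

The procedure solves (1) and $O(p\log n)$ semidefinite programs. It takes polynomial time under the usual conventions for convex programming and function evaluation.

## 5 OUR MAIN THEOREM

**Assumption 5.1 (Nondegenerate Features).** $\Sigma\succeq I$.

Any constant lower eigenvalue bound reduces to this one by rescaling.

**Theorem 5.2.** *Under Assumption 5.1, there are constants $C,c>0$, depending only on $K$ and, in the GLM, on $B$ and $\mu$, such that the following hold with probability at least $1-1/p$, simultaneously for all corruptions.*

1. *In the GLM, for any $n,k,\varepsilon$,*
$$
\|\tilde w-w^\star\|_\infty\le CR=C\Big(\varepsilon+\sqrt{\tfrac{\log p}n}\Big)\Big(1+k\sqrt{\tfrac{\log p}n}\Big).
$$
2. *In the linear model, if $R\le c$, then $\|\tilde w-w^\star\|_\infty\le C\sigma R$.*
3. *Let $\tau$ be the applicable bound. The set $\{j:|\tilde w_j|>\tau\}$ is contained in the support of $w^\star$. It equals that support, with correct signs, if every nonzero $|w_j^\star|$ exceeds $2\tau$.*

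**Theorem 5.3 (Lower Bounds).** *There are absolute constants $K,p_0,c>0$ with the following property. Consider logistic regression with $B=1$ under Assumption 5.1. Suppose $p\ge p_0$, $2\le k\le p^{1/3}$ and $R\le c$.*

1. *Every estimator has $\ell_\infty$ error at least $c(\varepsilon+\alpha+k\alpha^2)$ with probability at least $1/4$, for some model and adversary.*
2. *Every support estimator fails with probability at least $1/4$, for some adversary and some model whose nonzero coefficients are at least $c(\varepsilon+\alpha)$.*
3. *Let $\log p\le D\le\varepsilon^2n$. There are a clean data law $\mathbb P_0$ with $w^\star=0$ and a mixture $\mathbb P_1$ of corrupted data laws, all with*
$$
|w_1^\star|\ge c\,\varepsilon k\alpha\sqrt{\log p/D},
$$
*such that every polynomial $\pi$ of degree at most $D$ in the data satisfies*
$$
|\mathbb E_1\pi-\mathbb E_0\pi|\le\tfrac1{10}\sqrt{\operatorname{Var}_0\pi}.
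$$
*Under $\mathbb P_1$, at most $\varepsilon n$ samples are corrupted, except with probability $1/p$.*

**Interpretation of Theorems 5.2 and 5.3.** In the range of Theorem 5.3, our logistic rate is minimax whenever $n\ge k^2\log p$ or $\varepsilon\le\alpha$. In the remaining regime, $\varepsilon k\alpha$ dominates, and part 3 matches it at logarithmic degree. Part 3 is evidence of computational hardness; it is not a lower bound for all efficient algorithms. Part 2 shows that exact recovery needs a signal condition, and that ours has the optimal order when $n\ge k^2\log p$.

## 6 PROOF SKETCH

Let $\Delta=\hat w-w^\star$. For a quadratic loss with Hessian $H$,

$$
\min_u\Big\{\tfrac12(u+\Delta)^\top H(u+\Delta)-tu_j\Big\}=t\Delta_j-\tfrac12t^2(H^{-1})_{jj}.
$$

Subtracting the values at $t$ and $-t$ isolates $\Delta_j$, even when $t$ is a constant.

To extend this identity, we compare $\hat G_{j,t}$ with a reference value $G_{j,t}$ defined from the clean sample and $w^\star$. Both the pilot and the computed optimizer have Euclidean error $O(\sqrt\eta)$. We show that

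$$
\hat G_{j,t}=G_{j,t}+t\Delta_j+\Delta^\top U_{j,t}+O(\eta)
$$

for a vector $U_{j,t}$ that does not depend on the adversary. Reversing all residual signs exchanges $t$ and $-t$ in both $G_{j,t}$ and $U_{j,t}$. Concentration then makes their differences $O(\alpha)$. Sections 8–12 give the full proof, and Section 13 proves the lower bounds.

## 7 CONCLUSION & FUTURE WORK

Sparse GLMs admit efficient coordinatewise estimation with error linear in the contamination level, including below quadratic sample size. Our constants are not optimized, and we have not tested the method empirically. Two questions remain: whether the rate holds for singular designs satisfying only mutual incoherence, and what the optimal signal strength for support recovery is when $n\ll k^2\log p$.

## References

D. Adil, J. Błasiok, H. Chen, and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

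P. Awasthi, A. Das, W. Kong, and R. Sen. Trimmed maximum likelihood estimation for robust generalized linear model. *NeurIPS*, 2022.

S. Balakrishnan, S. Du, J. Li, and A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

T. Cai, Z. Guo, and R. Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. *JASA*, 2023.

S. Das, S. Chatterjee, and J. Batra. Convex basins in single-index model loss landscapes. arXiv:2605.29497, 2026.

Y. Deng, Y. Wang, Y. Gu, Y. Wang, and D. Zeng. Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003, 2025.

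I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

P. Dunn and G. Smyth. Randomized quantile residuals. *J. Comput. Graph. Statist.*, 1996.

C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. *NeurIPS*, 2024.

L. Liu, Y. Shen, T. Li, and C. Caramanis. High dimensional robust sparse regression. *AISTATS*, 2020.

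M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.

B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

D. Maurya, A. Barik, and J. Honorio. Provable guarantees for robust feature selection in sparse linear models in high-dimensions. *UAI*, 2026.

A. Pensia, V. Jog, and P.-L. Loh. Robust regression with covariate filtering. *JASA*, 2025.

T. Sasai and H. Fujisawa. Outlier robust and sparse estimation of linear regression coefficients. arXiv:2208.11592, 2022.

C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

# Supplementary Material

Let $P_n$ denote the average over the **clean** sample. Put

$$
\theta_i=x_i^\top w^\star,\quad e_i=r_i(\theta_i),\quad 
\|v\|_n^2=P_n(x^\top v)^2,\quad N(v)=\|v\|_2+\|v\|_1/\sqrt k.
$$

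In Sections 8–12 we assume $\eta\le\eta_0$, so $n\ge k\log p/\eta_0$. "With high probability" means with failure probability at most $p^{-20}$. We intersect fewer than $100p^2$ such events.

Set $s=C_s/\lambda^2$. The constants are chosen in the order $\varphi,M,b,\gamma,C_s,A,\eta_0$, with $C_s,A$ sufficiently large and $\eta_0$ sufficiently small. Before Section 12, unnamed constants do not depend on these last three. In particular,

$$
\lambda\ge A\alpha,\qquad k\le\lambda^{-2},\qquad s\alpha^2\le C_s/A^2,
$$

and the last quantity can be made as small as needed.

## 8 PROOFS RELATED TO FILTERING

**Lemma 8.1 (Design Bounds).** *There is a constant $\varphi\in(0,\frac12)$ such that, with high probability, $\|P_nxx^\top-\Sigma\|_{\max}\le C\alpha$ and, for all $v$ and all $I\subseteq[n]$ with $|I|\le\varphi n$,*

$$
\|v\|_n\le C_1(\|v\|_2+\alpha\|v\|_1), \tag{2}
$$

$$
\|v\|_n^2-\frac2n\sum_{i\in I}(x_i^\top v)^2\ge\tfrac14\|v\|_2^2-C\alpha^2\|v\|_1^2. \tag{3}
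$$

*Proof.* The entrywise bound is Bernstein's inequality and a union bound.

We use Theorem 1.4 of Liaw et al. [2016]. If $Y$ has $m$ independent isotropic rows of sub-Gaussian norm at most $K$, and $\mathcal T$ is bounded, then with probability at least $1-e^{-z^2}$,

$$
\sup_{v\in\mathcal T}\big|\|Yv\|_2-\sqrt m\|v\|_2\big|
\le CK^2\Big(\mathbb E\sup_{v\in\mathcal T}g^\top v+z\sup_{v\in\mathcal T}\|v\|_2\Big),
$$

where $g$ is standard Gaussian. Apply this to the rows $\Sigma^{-1/2}x_i$, with $\mathcal T=\Sigma^{1/2}\{\|v\|_1\le1\}$ and $z=C\sqrt{\log p}$. We obtain

$$
\big|\|v\|_n-\|\Sigma^{1/2}v\|_2\big|\le C\alpha\|v\|_1.
$$

This gives (2) and $\|v\|_n^2\ge\frac12\|v\|_2^2-C\alpha^2\|v\|_1^2$.

Put $a^2=\varphi\log(e/\varphi)$. There are at most $e^{a^2n}$ subsets of size $\lfloor\varphi n\rfloor$. Apply the theorem to each, with $z=2a\sqrt n$ and $\mathcal T=\Sigma^{1/2}\{a\|v\|_2+\alpha\|v\|_1\le1\}$. This set has Gaussian width at most $C\sqrt n$ and radius at most $C/a$. Except with probability $e^{-3a^2n}$,

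$$
\frac1n\sum_{i\in I}(x_i^\top v)^2\le C(a^2\|v\|_2^2+\alpha^2\|v\|_1^2)
$$

for all $I$ and $v$, with $C$ independent of $\varphi$. A small enough $\varphi$ gives (3). □

We will often use the following consequence of (2):

$$
\|v\|_n\le2C_1\|v\|_2\quad\text{whenever }\|v\|_0\le\alpha^{-2}. \tag{4}
$$

**Lemma 8.2 (Filtered Averages).** *On the event of Lemma 8.1, the global filter is feasible for a suitable $C_0$. Let $a_i,\tilde a_i$ be any numbers bounded by a constant and equal on uncorrupted indices. Define*

$$
\delta(q,v)=\Big|\frac1n\sum_iq_i\tilde a_i\tilde x_i^\top v-P_n[a\,x^\top v]\Big|.
$$

*Then $\delta(q^0,v)\le C\sqrt\eta\,N(v)$ for every $v$. If $|T|\le\alpha^{-2}$, then $\tilde\Sigma(q^T)_{TT}\preceq4C_1^2I$, and $\delta(q^T,v)\le C\sqrt\varepsilon\|v\|_2$ for $v$ supported on $T$.*

*Proof.* The indicator $q$ of the uncorrupted indices lies in $\mathcal Q$ and satisfies $\tilde\Sigma(q)\preceq P_nxx^\top$. Taking $E=P_nxx^\top-\Sigma$ proves feasibility, and (4) gives the local spectral bound.

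For any $q\in\mathcal Q$, cancel the terms common to the two averages. The remaining observed terms have total weight at most $\varepsilon$, and the remaining clean terms have total weight at most $2\varepsilon$. Cauchy–Schwarz gives

$$
\delta(q,v)\le C\sqrt\varepsilon\Big(\sqrt{v^\top\tilde\Sigma(q)v}+\|v\|_n\Big).
$$

This proves the local claim. For $q^0$, both $v^\top\tilde\Sigma(q^0)v$ and $\|v\|_n^2$ are at most

$$
C_0(\|v\|_2^2+\alpha\|v\|_1^2)\le C_0(1+k\alpha)N(v)^2.
$$

Finally, $\varepsilon(1+k\alpha)\le\eta$. □

## 9 PROOFS RELATED TO THE RESIDUAL AND THE PILOT

**Lemma 9.1 (Exact Symmetrization).** *In both models, $e_i$ is symmetric and independent of $x_i$, and*

$$
W(\theta_i)\,\mathbb E[1+r_i'(\theta_i)\mid x_i,e_i]=0. \tag{5}
$$

*The partial derivatives of $\ell_i$ are bounded and Lipschitz, with deterministic constants. In the GLM, $\kappa e_i$ is standard logistic.*

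*Proof.* The linear case follows from $r_i'=-1$.

In the GLM, $F-\beta f$ has density $f\cdot(1-\beta(1-2F))>0$. Implicit differentiation gives

$$
\partial_\beta Q=\frac1{1-\beta(1-2F(Q))}\in[\tfrac23,2].
$$

Differentiating again shows that $\partial_\beta^2Q$ is bounded. The function $\beta_i(\theta)=\chi(\theta)(y_i-\mu(\theta))$ has two bounded derivatives. Hence so does $r_i$, which proves the claim about $\ell_i$.

Given $(x_i,y_i)$, the variable $\kappa e_i$ has distribution function $F-\beta_i(\theta_i)f$. Since $\mathbb E[\beta_i(\theta_i)\mid x_i]=0$, its distribution function given $x_i$ is $F$.

Multiplying its density given $(x_i,y_i)$ by $\partial_\beta Q$ gives exactly $f$. Thus, for bounded measurable $\phi$,

$$
\mathbb E[r_i'(\theta_i)\phi(e_i)\mid x_i,y_i]
=\kappa^{-1}\beta_i'(\theta_i)\int\phi(z/\kappa)f(z)\,dz.
$$

Whenever $W(\theta_i)\ne0$, we have $\mathbb E[\beta_i'(\theta_i)\mid x_i]=-\chi(\theta_i)\mu'(\theta_i)=-\kappa$. This proves (5). □

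In the GLM, choose $M$ with $\mathbb P(|\theta_i|>M)\le\varphi/8$. In both models, choose $b$ with $\mathbb P(|e_i|>b)\le\varphi/8$ and $4C_1^2/b^2\le\varphi/4$. Set $\gamma=1/(4C_1^2)$ and define

$$
L(u)=P_n[W(\theta)\rho(e-x^\top u)].
$$

Call the clean design *good* if Lemma 8.1 holds and at most $\varphi n/4$ indices have $W(\theta_i)\ne1$. For a good design, put

$$
\mathcal E=\big\{e\in\mathbb R^n:\#\{i:|e_i|>b\}\le\varphi n/4,\ \|\nabla L(0)\|_\infty\le C\alpha\big\}.
$$

This set is invariant under $e\mapsto-e$. By Hoeffding's inequality, the design is good with high probability. Conditionally on any good design, $e\in\mathcal E$ with high probability. For the gradient bound, we use $\mathbb E\rho'(e_i)=0$ and $\|\mathbf 1_l\|_n\le2C_1$. We work on these events from now on.

**Lemma 9.2 (Pilot Bound).** *With high probability, for all corruptions, $\Delta=\hat w-w^\star$ satisfies*

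$$
\|\Delta\|_2+\|\Delta\|_n\le C\sqrt\eta,\qquad\|\Delta\|_1\le C\sqrt{k\eta}.
$$

*Proof.* The vectors $\psi(y_i,\theta_i)x_i$ are centered and sub-Gaussian. With high probability, their average has $\ell_\infty$ norm at most $C\alpha$.

Fix $v$ with $N(v)=\varrho$, where $\varrho$ is a constant multiple of $\sqrt\eta$ chosen below. By (2), at most $C\varrho^2n\le\varphi n/2$ indices have $|x_i^\top v|>1$. Outside a set of at most $\varphi n$ indices, we therefore have $W(\theta_i)=1$, $|e_i|\le b$ and $|x_i^\top v|\le1$. For these indices,

$$
\big(\psi(y_i,\theta_i+x_i^\top v)-\psi(y_i,\theta_i)\big)x_i^\top v\ge c(x_i^\top v)^2.
$$

The left side is nonnegative for every index. Apply (3), Lemma 8.2 and $\alpha\|v\|_1\le\sqrt\eta\,\varrho\le1$ to obtain

$$
\frac1n\sum_iq_i^0\psi\big(\tilde y_i,\tilde x_i^\top(w^\star+v)\big)\tilde x_i^\top v
\ge c_2\|v\|_2^2-C_2\sqrt\eta\,\varrho.
$$

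The constants $c_2,C_2$ do not depend on $\varrho$. This fixes $C_2$ in (1).

Also, $\|w^\star+v\|_1-\|w^\star\|_1\ge\|v\|_1-2\sqrt k\|v\|_2$. By convexity of the penalty, the derivative of (1) at $w^\star+v$ in direction $v$ is at least

$$
c_2\|v\|_2^2+C_2\sqrt\eta\,(\varrho-6\|v\|_2).
$$

For $\varrho=36C_2\sqrt\eta/c_2$, this is positive whether or not $\|v\|_2<\varrho/6$. So (1) has a minimizer, and every minimizer is within $N$-distance $\varrho$ of $w^\star$. Retaining the largest $k$ entries at most doubles the Euclidean error. Since $\Delta$ is $2k$-sparse, the other bounds follow. □

## 10 THE REFERENCE PROBLEM AND ITS SYMMETRY

For $t=\pm1/32$, define

$$
\Phi_{j,t}(u)=L(u)-tu_j+\lambda\|u\|_1,\qquad G_{j,t}=\min_{\|u\|_2\le1}\Phi_{j,t}(u).
$$

These depend only on the clean design and $e$.

**Lemma 10.1 (Local Geometry).** *For a good design and $e\in\mathcal E$, the following hold.*

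1. *For every $u$, at most $C/\lambda^2$ coordinates of $\nabla L(u)$ have magnitude at least $\lambda/4$.*
2. *For $s$-sparse $u,u'$ in the unit ball, $\nabla L(u)-\nabla L(u')=H(u-u')$ for a symmetric matrix $H$. Every principal submatrix of $H$ of order at most $3s$ has spectrum in $[1/8,1/\gamma]$.*
3. *The minimizer $u^\circ=u^\circ_{j,t}$ is unique and $s$-sparse. It satisfies $\|u^\circ\|_2\le1/4$ and*
$$
t\mathbf 1_j-\nabla L(u^\circ)\in\lambda\,\partial\|u^\circ\|_1. \tag{6}
$$

*Proof.* If $m$ coordinates have magnitude at least $\lambda/4$, then boundedness of $\rho'$ and (2) give $\lambda\sqrt m/4\le C(1+\alpha\sqrt m)$. Since $\lambda\ge A\alpha$, part 1 follows.

Let $\mathcal U=\{u:\|u\|_2\le1,\ \alpha\|u\|_1\le1\}$. For $u,u'\in\mathcal U$, difference quotients of $\rho'$ give

$$
\nabla L(u)-\nabla L(u')=H(u-u'),\qquad H=P_n[a\,xx^\top],\quad |a_i|\le1.
$$

We can take $a_i=1$ whenever $W(\theta_i)=1$ and $|e_i|,|x_i^\top u|,|x_i^\top u'|\le b$. By (2) and the choice of $b$, this excludes at most $\varphi n$ indices. Hence (3) gives

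$$
\tfrac14\|v\|_2^2-C\alpha^2\|v\|_1^2\le v^\top Hv\le\|v\|_n^2. \tag{7}
$$

Part 2 follows because $s\alpha^2$ is small.

Let $u^\circ$ be any minimizer. Comparison with zero gives $\lambda\|u^\circ\|_1\le4b^2+1$, so $u^\circ\in\mathcal U$. Integrating (7) along the segment from zero yields

$$
0\ge\tfrac18\|u^\circ\|_2^2-|t|\|u^\circ\|_2+
\big(\lambda-C\alpha-C\alpha^2\|u^\circ\|_1\big)\|u^\circ\|_1.
$$

The last term is nonnegative for large $A$. Thus $\|u^\circ\|_2\le8|t|=1/4$. The minimizer is interior, so (6) holds. On its support, except possibly at $j$, we have $|\nabla_lL(u^\circ)|=\lambda$. Part 1 gives sparsity. Part 2, (6) and monotonicity of the subdifferential give uniqueness. □

Define

$$
U_{j,t}=P_n\big[W'(\theta)\rho(e-x^\top u^\circ_{j,t})\,x\big],
$$

$$
Z_{j,t}=P_n\big[W(\theta)\rho'(e-x^\top u^\circ_{j,t})(1+r'(\theta))\,x\big].
$$

**Lemma 10.2 (Cancellation).** *For each $j$ and $t$, with high probability,*

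$$
|G_{j,t}-G_{j,-t}|+\|U_{j,t}-U_{j,-t}\|_\infty+\|Z_{j,t}\|_\infty\le C\alpha.
$$

*Proof.* Condition on a good design.

*The values.* Since $\rho$ is even, $G_{j,t}(-e)=G_{j,-t}(e)$ for every $e$. So $G_{j,t}-G_{j,-t}$ has mean zero. Changing one residual changes this difference by at most $8b^2/n$. McDiarmid's inequality gives the first bound. In the linear model $U=Z=0$, so it remains to treat the GLM.

*The vector $Z$.* Condition also on $e\in\mathcal E$. Then $u^\circ_{j,t}$ is fixed. By (5), the summands in coordinate $l$ are independent and centered, and they are bounded by $C|x_{il}|$. Hoeffding's inequality, (4) and a union bound give the claim.

*The vector $U$.* Put

$$
d(e,e')^2=\frac1n\sum_i\min\{(e_i-e_i')^2,1\}.
$$

Take $e,e'\in\mathcal E$, with losses $L_e,L_{e'}$ and minimizers $u,u'$. Lemma 10.1 and monotonicity of the subdifferential imply

$$
\begin{aligned}
\tfrac18\|u-u'\|_2^2
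&\le\langle\nabla L_e(u)-\nabla L_e(u'),u-u'\rangle\\
&\le\langle\nabla L_{e'}(u')-\nabla L_e(u'),u-u'\rangle
\le C\,d(e,e')\|u-u'\|_2.
\end{aligned}
$$

The last step uses (4) and the fact that $\rho'$ is bounded and Lipschitz. Hence $\|u-u'\|_n\le Cd(e,e')$.

Let $Y(e)$ be one coordinate of $U_{j,t}-U_{j,-t}$. Since $\rho$ is also bounded and Lipschitz, Cauchy–Schwarz gives

$$
|Y(e)-Y(e')|\le Cd(e,e')\qquad(e,e'\in\mathcal E).
$$

Uniqueness gives $u^\circ_{j,t}(-e)=-u^\circ_{j,-t}(e)$, so $Y$ is odd. Therefore $\mathcal A=\{e\in\mathcal E:Y(e)\le0\}$ has probability at least $1/4$.

We use Talagrand's inequality for the product $\nu$ of standard Laplace measures, as proved by Maurey [1991]. For every Borel set $\mathcal B$ and $z>0$,

$$
\nu\big(\mathcal B+C\sqrt z\,B_2^n+CzB_1^n\big)\ge1-e^{-z}/\nu(\mathcal B),
$$

where $B_1^n,B_2^n$ are the unit balls and $C$ is absolute. Every $v\in C\sqrt zB_2^n+CzB_1^n$ satisfies $\sum_i\min\{v_i^2,1\}\le C'z$.

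The logistic law is the image of the Laplace law under the $2$-Lipschitz map $v\mapsto\operatorname{sign}(v)\log(2e^{|v|}-1)$. Apply the inequality to the preimage of $\kappa\mathcal A$, with $z=C\log p$. With high probability, $e\in\mathcal E$ and $d(e,e')\le C\alpha$ for some $e'\in\mathcal A$. Then $Y(e)\le C\alpha$. Repeat for $-Y$ and take a union bound over coordinates. □

## 11 SOLVING THE TILTED PROBLEMS FROM CORRUPTED DATA

**Lemma 11.1.** *On the preceding events, for all corruptions and all $j,t$, the last iterate $\hat u$ is $s$-sparse and*

$$
\|\hat u-u^\circ_{j,t}\|_2\le C\sqrt\eta,\qquad 
0\le\Phi_{j,t}(\hat u)-G_{j,t}\le C\eta.
$$

*Proof.* Suppose the current iterate $u$ is $s$-sparse and $\|u\|_2\le1$. This holds initially. Write $u^+$ for the next iterate.

*Screening.* The function $h_i$ is Lipschitz in its second argument. For $v$ with $\|v\|_0\le\alpha^{-2}$, Lemma 9.2 and (4) give

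$$
\big|P_n[h(x^\top u,x^\top\hat w)x^\top v]+\nabla L(u)^\top v\big|
\le C\|\Delta\|_n\|v\|_n\le C\sqrt\eta\|v\|_2. \tag{8}
$$

Let $J$ index the $k$ largest absolute entries of $g^0-\nabla L(u)$. By (8) and Lemma 8.2,

$$
\|(g^0-\nabla L(u))_J\|_2\le C\sqrt\eta.
$$

Every entry outside $J$ therefore has magnitude at most $C\sqrt{\eta/k}\le\lambda/4$. Part 1 of Lemma 10.1 now gives

$$
|T|\le s+1+k+C/\lambda^2\le2s.
$$

The local part of Lemma 8.2 and (8) yield

$$
\|(g-\nabla L(u))_T\|_2\le C\sqrt\eta,\qquad\|g\|_2\le C.
$$

*An inexact proximal step.* Define $\delta_T=(g-\nabla L(u))_T$ and $\delta_l=-\operatorname{soft}(\nabla_lL(u),\lambda)$ for $l\notin T$. Outside $T$ we have $|g_l^0|\le\lambda/2$. So there $\delta_l$ vanishes unless $l\in J$, and $|\delta_l|\le|g_l^0-\nabla_lL(u)|$. Consequently $\|\delta\|_2\le C\sqrt\eta$. Since $u_l=0$ and $|\nabla_lL(u)+\delta_l|\le\lambda$ outside $T$,

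$$
u^+=\operatorname{soft}\big(u-\gamma(\nabla L(u)-t\mathbf 1_j+\delta),\gamma\lambda\big). \tag{9}
$$

*Sparsity and contraction.* The vector thresholded in Algorithm 1 has Euclidean norm at most $C$. Thus $u^+$ has at most $C^2/(\gamma\lambda)^2\le s$ nonzero entries.

By (6), $u^\circ$ is a fixed point of (9) with $\delta=0$. Restrict both equations to the union of the supports of $u,u^+,u^\circ$, which has size at most $3s$. Soft thresholding is nonexpansive, so part 2 of Lemma 10.1 gives

$$
\|u^+-u^\circ\|_2\le(1-\gamma/8)\|u-u^\circ\|_2+C\gamma\sqrt\eta.
$$

By induction, the $m$th iterate is within $\frac14(1-\gamma/8)^m+8C\sqrt\eta$ of $u^\circ$ and stays in the unit ball. Since $\eta\ge\log p/n$, the last two iterates are within $C\sqrt\eta$ of $u^\circ$.

*The objective value.* Let $u,u^+$ be these last two iterates. By (9),

$$
(u-u^+)/\gamma-\nabla L(u)+t\mathbf 1_j-\delta\in\lambda\,\partial\|u^+\|_1.
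$$

Combine the subgradient inequality with Taylor's bound for $L$ around $u$:

$$
\Phi_{j,t}(u^+)-\Phi_{j,t}(u^\circ)
\le\Big\langle\frac{u-u^+}\gamma-\delta,\,u^+-u^\circ\Big\rangle
+\tfrac12\|u^+-u\|_n^2+\tfrac12\|u^\circ-u\|_n^2\le C\eta.
$$

The left side is nonnegative because $u^+$ is in the unit ball. □

## 12 PROOF OF THEOREM 5.2

In the GLM with $\eta>\eta_0$, the zero output has error at most $B\le(B/\eta_0)R$. In the linear model, $R\le c$ ensures $\eta\le\eta_0$ after pairing. We may therefore work on the intersection of the preceding events. It has probability at least $1-1/p$ and depends only on the clean sample and the $V_i$.

Fix $j$ and $t$. Since the loss is bounded, replacing the observed sample by the clean sample changes $\hat G_{j,t}$ by at most $4b^2\varepsilon$. By Lemma 9.1 and Taylor's theorem,

$$
\hat G_{j,t}=\Phi_{j,t}(\hat u)+P_n\big[\partial_\theta\ell(x^\top u^\circ,\theta)\,x^\top\Delta\big]
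+O\big(\varepsilon+\|\Delta\|_n^2+\|\Delta\|_n\|\hat u-u^\circ\|_n\big).
$$

Lemmas 9.2 and 11.1 show that the remainder is $O(\eta)$ and that $\Phi_{j,t}(\hat u)=G_{j,t}+O(\eta)$. Differentiating $\ell_i$ gives

$$
P_n\big[\partial_\theta\ell(x^\top u^\circ,\theta)\,x\big]=\nabla L(u^\circ)+U_{j,t}+Z_{j,t}.
$$

By (6), $\|\nabla L(u^\circ)-t\mathbf 1_j\|_\infty\le\lambda$. Subtract the expansions for $t$ and $-t$, and apply Lemma 10.2:

$$
|\hat G_{j,t}-\hat G_{j,-t}-2t\Delta_j|
\le C\big(\eta+\alpha+(\lambda+\alpha)\|\Delta\|_1\big)\le C(\eta+\alpha).
$$

The last step uses $\alpha\le\lambda=A\sqrt{\eta/k}$ and $\|\Delta\|_1\le C\sqrt{k\eta}$.

Taking $t=1/32$ gives $|\tilde w_j-w_j^\star|\le CR$ for every $j$. This proves part 1. Restoring the scale $\sigma$ proves part 2. Part 3 follows from the triangle inequality. □

## 13 PROOF OF THEOREM 5.3

It suffices to prove the lower bound for each term separately.

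### 13.1 THE TERMS $\alpha$ AND $\varepsilon$

These arguments are standard. Take $x\sim\mathcal N(0,I)$ and the $p$ parameters $a\mathbf 1_j$. Two Bernoulli laws with logits $\theta,\theta'$ have Kullback–Leibler divergence at most $(\theta-\theta')^2/8$. So any two of these models have single-sample divergence at most $a^2/4$.

For $a=\alpha$, Fano's inequality shows that any procedure misidentifies $j$ with probability at least $1-(\frac14\log p+\log2)/\log p\ge\frac12$.

For $a=\varepsilon/2$, Pinsker's inequality bounds the single-sample total variation distance by $\varepsilon/4$. Couple the samples from two of the models optimally. By Markov's inequality, they differ in at most $\varepsilon n$ positions with probability at least $3/4$. On that event, the adversary converts the first sample into the second. Every procedure then fails with probability at least $3/8$ under one of the two models.

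An $\ell_\infty$ error below $a/2$ identifies $j$. This proves part 2 and the first two terms of part 1.

### 13.2 THE TERM $k\alpha^2$

Let $x_1$ and $2y-1$ be independent random signs, and put $S=x_1+2y-1$. For a unit vector $v\in\mathbb R^{p-1}$ and $0\le a\le1/4$, set

$$
x=(x_1,z),\qquad z=aSv+g,\qquad g\sim\mathcal N(0,I_{p-1}),
$$

with $g$ independent of $(x_1,y)$. By Bayes' rule, the log-odds of $y=1$ given $x$ are $2av^\top z-2a^2x_1$. This is a logistic model with

$$
w^\star=(-2a^2,\,2av),\qquad\|w^\star\|_2\le1.
$$

The design has sub-Gaussian norm bounded by an absolute constant, and $\Sigma\succeq(1-a)I$. Multiplying $x$ by $\sqrt2$ enforces Assumption 5.1 and changes only constants. Let $\mathbb P_0$ be the data law for $a=0$.

Put $m=k-1$. Take $m$ disjoint blocks of $\lfloor(p-1)/m\rfloor$ coordinates. Draw $v$ by assigning $m^{-1/2}$ to one uniform coordinate in each block. For an independent copy $v'$, the overlap $J=m\langle v,v'\rangle$ is binomial with mean at most $2p^{-1/3}$. For $p\ge p_0$,

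$$
\mathbb Ep^{J/4}\le\exp(2p^{-1/12})\le1.1. \tag{10}
$$

The single-sample likelihood ratios for $v$ and $v'$ have inner product $\mathbb E\exp(a^2S^2\langle v,v'\rangle)\le\exp(4a^2J/m)$ under the null. Choose $a^2=m\alpha^2/16$. By (10), the mixture has chi-square divergence at most $0.1$ from $\mathbb P_0$. Their total variation distance is therefore below $1/4$, while their values of $w_1^\star$ differ by $2a^2\ge k\alpha^2/16$. This completes part 1.

### 13.3 THE TERM $\varepsilon k\alpha$

Use the same construction with

$$
a^2=c'\,\frac{\varepsilon m\log p}{\sqrt{nD}}=c'\varepsilon m\alpha\sqrt{\log p/D},
$$

where $c'$ is a small absolute constant. Independently with probability $\varepsilon/2$, the adversary subtracts $2aS_iv/\varepsilon$ from $z_i$. The budget is exceeded with probability at most $e^{-\varepsilon n/6}\le1/p$, because $\varepsilon^2n\ge\log p$ and $\varepsilon$ is small. Call the resulting law $\mathbb P_1$. Under it,

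$$
\tilde z_i=aS_i\xi_iv+g_i,
$$

where the $\xi_i$ are i.i.d., with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le2/\varepsilon$ and $|\xi_i|\le2/\varepsilon$.

Condition on all $(x_{i1},y_i)$, which have the same law under both hypotheses. We use Theorem 2.6 of Kunisky et al. [2019]. Let $\Lambda$ be the likelihood ratio of a bounded random signal $X$ plus standard Gaussian noise, against the noise alone. Its projection onto polynomials of degree at most $D$ satisfies

$$
\|\Lambda^{\le D}-1\|^2=\sum_{1\le d\le D}\frac{\mathbb E\langle X,X'\rangle^d}{d!},
$$

where $X'$ is an independent copy of $X$ and the norm is in $L^2$ of the null law.

In our case,

$$
\langle X,X'\rangle=\frac{a^2}{m}J\,\Xi,\qquad\Xi=\sum_iS_i^2\xi_i\xi_i',
$$

and $J$ is independent of $\Xi$. For $d\le D\le\varepsilon^2n$, Bernstein's moment inequality gives

$$
(\mathbb E|\Xi|^d)^{1/d}\le C\Big(\frac{\sqrt{nd}}\varepsilon+\frac d{\varepsilon^2}\Big)\le\frac{C\sqrt{nD}}\varepsilon.
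$$

By (10), $\mathbb EJ^d\le2\,d!\,(4/\log p)^d$. Hence, uniformly in the conditioning,

$$
\|\Lambda^{\le D}-1\|^2\le2\sum_{d\ge1}(4Cc')^d\le\frac1{100}.
$$

Apply Cauchy–Schwarz to $\pi-\mathbb E_0\pi$ and $\Lambda^{\le D}-1$, and average over the conditioning. This gives $|\mathbb E_1\pi-\mathbb E_0\pi|\le\frac1{10}\sqrt{\operatorname{Var}_0\pi}$. Since $|w_1^\star|$ is of order $a^2$, part 3 follows. □
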